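# Triangulating the Common Minimizer: The Exact Order of Convergence in Aligned Multi Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for aligned multi-objective optimization combine the objectives into a weighted loss, and their guarantees are at best linear. We show that objectives with a common minimizer can instead be used to triangulate it. The benefit is governed by one integer $k_\star$, determined by the Hessians at the solution. For every tuple of positive definite Hessians, the best order of convergence of a deterministic method that knows the optimal values and queries derivatives up to order $p$ is exactly the positive root of $\tau^{k_\star}=p\,\tau^{k_\star-1}+1$. Our upper and lower bounds on the number of queries agree up to an additive constant. For $m$ generic objectives in $\mathbb R^n$ we have $k_\star=\lceil n/m\rceil$. Thus alignment divides the dimension by the number of objectives, and for $m\ge n$ a first-order method converges quadratically.

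## 1 Introduction

An optimizer that evaluates several losses at one point receives a whole Jacobian. Efroni et al. (2025) introduced *aligned multi-objective optimization* (AMOO) to study this feedback when the losses share a minimizer. Their algorithm follows the weighted loss of largest curvature and converges linearly. Later AMOO methods also step along a weighted gradient (Kretzu et al., 2025).

Near the solution, classical secant methods applied to the sum of the losses are much faster. However, they need about $n/\ln n$ queries to double the number of correct digits, however many objectives there are. This suggests a question that appears not to have been asked: *do aligned objectives raise the attainable order of convergence, and by how much?*

We answer it through the *specification number* $k_\star$. We give an algorithm whose order depends on $k_\star$ in place of $n$, prove a matching lower bound for every tuple of positive definite Hessians, and describe what makes $k_\star$ small or large. We also show that the gain disappears if the objectives are not aligned, or if only one weighted gradient is observed per query.

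## 2 Aligned Multi Objective Optimization

Let $F=(f_1,\dots,f_m)$ be convex functions on $\mathbb R^n$ with a common minimizer $x_\star$. Write $f_i^\star=f_i(x_\star)$, $H_i=\nabla^2f_i(x_\star)$ and $f_w=\sum_iw_if_i$.

Fix $p\ge1$. A *query* at $x$ returns $D^jf_i(x)$ for all $i\in[m]$ and $0\le j\le p$. The main case is $p=1$. The algorithm of Efroni et al. uses $p=2$. Vectors carry the Euclidean norm and derivatives the operator norm.

**Assumption 1.** Each $f_i$ is $C^{p+2}$ with $\|D^jf_i\|\le\Lambda$ for $2\le j\le p+2$, and $\sum_iH_i\succ0$.

Efroni et al. assume that the objectives are $\beta$-smooth and $M_f$-self-concordant, and that
$$\mu_\star:=\inf_x\max_{w\in\Delta_m}\lambda_{\min}(\nabla^2f_w(x))>0,$$
where $\Delta_m$ is the simplex. These conditions imply Assumption 1 for $p=1$, with $\Lambda=\max\{\beta,2M_f\beta^{3/2}\}$.

The starting point is that a quadratic objective satisfies
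$$\langle\nabla f_i(x),x-x_\star\rangle=2\,(f_i(x)-f_i^\star).\tag{1}$$
So each objective places its minimizer on a known hyperplane. Under alignment, all $m$ hyperplanes pass through the same point. The two examples of Efroni et al. show how much, and how little, this can reveal. In both, $0<\Delta<1/2$.

**The Specification Example.** Let $f_1=(1-\Delta)x_1^2+\Delta x_2^2$ and $f_2=\Delta x_1^2+(1-\Delta)x_2^2$. The gradients are linearly independent wherever $x_1x_2\ne0$. One first-order query there determines $x_\star$.

**The Selection Example.** Let $m,n\ge 2$, let $f_i=(1-\Delta)x_1^2+\Delta\sum_{j\ge2}x_j^2$ for $i<m$, and let $f_m=\|x\|^2$. On the last $n-1$ coordinates all gradients are parallel. It takes $n-1$ queries before the hyperplanes meet in a single point.

Both examples have $\mu_\star\ge1$, so curvature does not distinguish them.

## 3 The Specification Number & The `TAMOO` Algorithm

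**Definition 1 (Specification Number $k_\star$).** The specification number of $H=(H_1,\dots,H_m)$ is the least $k$ for which there are $u_1,\dots,u_k\in\mathbb R^n$ with
$$\operatorname{span}\{H_iu_j: i\in[m],\ j\in[k]\}=\mathbb R^n.$$

We have $1\le k_\star\le n$, and $k_\star=n$ for a single objective. The number depends only on the linear span of the $H_i$. It is unchanged by a reparametrization $H_i\mapsto J^\top H_iJ$ with $J$ invertible.

For unit vectors $u_1,\dots,u_k$, define
$$\sigma:=\min_{\|v\|=1}\Big(\frac1{mk}\sum_{i,j}\langle H_iu_j,v\rangle^2\Big)^{1/2}.$$
Spanning is the nonvanishing of some minor. Hence, if $k\ge k_\star$, then $\sigma>0$ for almost every choice of directions.

Let $\tau_{p,k}$ be the positive root of
$$\tau^k=p\,\tau^{k-1}+1.$$
Then $\tau_{p,1}=p+1$, the number $\tau_{1,2}$ is the golden ratio, and $\ln\tau_{1,k}\sim(\ln k)/k$.

For non-quadratic objectives, the hyperplane (1) obtained at distance $h$ from $x_\star$ misses it by about $h^2$. Intersecting the hyperplanes of the last $k$ queries therefore guarantees only order $2^{1/k}$. To do better, we use the newest query $x$ to correct the equation of each older query $y$.

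Let $P^i_x$ be the Taylor polynomial of $f_i$ of order $p$ at $x$, and set
$$\rho^i_{x,y}(z):=\langle\nabla P^i_x(z),y-z\rangle+(p+1)\big(P^i_x(z)-f_i^\star\big)+\tfrac1{p!}\big(D^pf_i(y)-D^pf_i(x)\big)[z-x]^p.\tag{2}$$
For $p=1$ this is the affine function
$$\rho^i_{x,y}(z)=\langle\nabla f_i(y),z-x\rangle+\langle\nabla f_i(x),y-x\rangle+2\,(f_i(x)-f_i^\star).$$
Each $\rho^i_{x,y}$ nearly vanishes at $x_\star$. The difference $\rho^i_{x,y}-\rho^i_{x,x}$ does not involve $f_i^\star$, which gives a variant for unknown optimal values.

> **Algorithm 1: `TAMOO` (Triangulation for AMOO)**
>
> **Inputs:** a point $z_1$, a number $\theta\in(0,1)$, and unit vectors $u_1,\dots,u_k$, extended by $u_{t+k}=u_t$.
>
> **Initialize:** let $r=k$ if the $f_i^\star$ are known, and $r=k+1$ otherwise. Set $a_t=1$ for $t<r$, $a_r=2$, and $a_{t+1}=pa_t+a_{t-r+1}$ for $t\ge r$. Set $h_t=\theta^{2+a_t}$.
>
> **For** $t=1,2,\dots$
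> 1. Query $x_t=z_t+h_tu_t$. If $t<r$, set $z_{t+1}=z_t$ and go to the next $t$.
> 2. For $i\in[m]$ and $t-r+1\le s\le t-r+k$, let $G_{is}=\rho^i_{x_t,x_s}/h_s$ if the $f_i^\star$ are known, and $G_{is}=(\rho^i_{x_t,x_s}-\rho^i_{x_t,x_t})/h_s$ otherwise.
> 3. Let $z_{t+1}$ minimize $\sum_{i,s}G_{is}(z)^2$ over $\|z-z_t\|\le\theta h_t$.

For $p=1$, the ball constraint may be dropped, and step 3 is a linear least-squares problem.

**Theorem 1 (Convergence of `TAMOO`).** *There is a constant $K\ge1$, depending only on $p$, with the following property. Suppose Assumption 1 holds, $0<\theta\le\sigma/(16K\Lambda)$, and $\|z_1-x_\star\|\le\theta^5$. Then after $T$ queries,*
$$\|z_{T+1}-x_\star\|\le\theta^{\,\tau^{T+1-r}},\qquad\tau=\tau_{p,r}.$$

Under the assumptions of Efroni et al., the average loss is $\mu_\star/m$-strongly convex. Accelerated gradient descent (Nesterov, 2018) therefore supplies $z_1$ from any $x_0$. With $k=k_\star$ and known optimal values, the total number of first-order queries needed to reach distance $\epsilon<1/e$ is at most
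$$O\!\left(\sqrt{\frac{m\beta}{\mu_\star}}\,\ln\Big(2+\frac{m\beta\|x_0-x_\star\|}{\mu_\star\theta}\Big)\right)+k_\star+\frac{\ln\ln(1/\epsilon)}{\ln\tau_{1,k_\star}}.$$

Our main result says that the last term is exact, for each tuple of Hessians separately. Given positive definite $H_1,\dots,H_m$, put $q_i(x)=\frac12x^\top H_ix$. Let $\mathcal F_\gamma(H)$ be the set of $C^{p+2}$ tuples $F$ such that:

- the $f_i$ have a common minimizer $x_\star$, with $\|x_\star\|\le\gamma$ and $f_i^\star=0$;
- $\|D^j(f_i-q_i)\|\le\gamma$ everywhere, for $2\le j\le p+2$;
- $\nabla^2f_i(x_\star)=J^\top H_iJ$ for all $i$, with one invertible $J$.

All members have the same specification number as $H$. For small $\gamma$, their objectives are strongly convex, smooth and self-concordant.

Let $N(\epsilon)$ be the least number of queries with which a deterministic algorithm can return a point within $\epsilon$ of $x_\star$ for every $F\in\mathcal F_\gamma(H)$. The algorithm may know $H$ and $\gamma$, query anywhere, and use unlimited memory and computation.

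**Theorem 2 (Exact Order of Convergence).** *For every $p\ge1$, every positive definite tuple $H$, and every sufficiently small $\gamma>0$,*
$$N(\epsilon)=\frac{\ln\ln(1/\epsilon)}{\ln\tau_{p,k_\star}}+O(1)\qquad\text{as }\epsilon\to0.$$
*The $O(1)$ term is bounded in terms of $p$, $H$ and $\gamma$ only.*

When $k_\star=1$, the optimal order is quadratic for first-order methods and cubic for second-order methods. The lower-bound construction also shows that the gain needs both separate gradients and alignment.

**Corollary 3.** *Let $H$ and $\gamma$ be as in Theorem 2.*

*(a) Let $p=1$. Suppose a query returns $F(x)$ but only $b$ weighted gradients $\nabla f_w(x)$, with weights $w\in\mathbb R^m$ chosen adaptively. Then every deterministic algorithm needs $\ln\ln(1/\epsilon)/\ln\tau_{1,\lceil n/(b+1)\rceil}-O(1)$ queries on $\mathcal F_\gamma(H)$.*

*(b) Drop alignment, and keep only the bounds $\|D^j(f_i-q_i)\|\le\gamma$. Suppose $\sum_if_i$ has minimum $0$, attained within $\gamma$ of the origin. Then every deterministic algorithm needs $\ln\ln(1/\epsilon)/\ln\tau_{p,n}-O(1)$ full queries in the worst case to locate that minimizer.*

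### 3.1 Evaluating the Specification Number

In the selection example, $k_\star$ is large because the objectives are proportional on a large subspace. Up to a logarithm, this kind of redundancy is the only obstruction.

For a subspace $V\ne0$, let $\operatorname{rk}V$ be the dimension of the span of the restricted maps $H_i|_V:V\to\mathbb R^n$. Set
$$\bar k:=\max_{V\neq0}\Big\lceil\frac{\dim V}{\operatorname{rk}V}\Big\rceil.$$

**Proposition 4.** *Let $H_i\succeq0$ and $\sum_iH_i\succ0$.*

*(a) $\lceil n/m\rceil\le\bar k\le k_\star\le1+(\bar k+1)\ln n$. Also $k_\star\le\max_i\operatorname{rank}H_i$.*

*(b) Suppose the $H_i$ are diagonal. Let $A\in\mathbb R^{m\times n}$ have their diagonals as rows, and let $A_S$ consist of the columns in $S$. Then*
$$k_\star=\bar k=\max_{\emptyset\ne S\subseteq[n]}\Big\lceil\frac{|S|}{\operatorname{rank}A_S}\Big\rceil.$$

*(c) For almost every tuple, and almost every diagonal tuple, $k_\star=\lceil n/m\rceil$.*

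*(d) For infinitely many $n$, there is a positive definite tuple with $\bar k\le4$ and $k_\star\ge\frac12\log_2n$.*

The matrix $A$ is the one from which the implementation of Efroni et al. computes its weights.

## 4 Example

The experiment of Efroni et al. composes ten quadratic losses with a shared network. We consider its analogue in $\mathcal F_\gamma(H)$, with $n=m=10$ and $p=1$. The numbers below come from Theorem 2 and Proposition 4(b), not from a simulation.

Take $H_1=I$ and $0<\alpha<1$. The first row uses their matrices. The second moves the high-curvature coordinate of loss $i$ to position $i$.

| $H_i$ for $i\ge2$ | $\max_{w\in\Delta_m}\lambda_{\min}(\sum_i w_iH_i)$ | $k_\star$ | optimal order |
|---|---|---|---|
| $\alpha I+(1-\alpha)e_1e_1^\top$ | 1 | 9 | $1.213\ldots$ |
| $\alpha I+(1-\alpha)e_ie_i^\top$ | 1 | 1 | $2$ |

In both rows, maximizing curvature selects $H_1$ and discards the other nine losses. Yet the second row needs asymptotically about 3.6 times fewer queries than the first, entirely because of those nine losses.

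## 5 Conclusion

The local complexity of AMOO is determined by how many queries it takes for the gradients to span the space. Given the optimal values, this number fixes the best order of convergence for every oracle order.

The results count query points, with all objectives evaluated at each, and they assume exact arithmetic. The fast regime begins at a radius that depends on $\sigma$, which can be small, and `TAMOO` takes $k$ and $\theta$ as inputs. Our lower bound covers deterministic algorithms only. Without the optimal values, we show that the best order lies between $\tau_{p,k_\star+1}$ and $\tau_{p,k_\star}$, but we do not determine it.

## Appendix A Related Work

### A.1 Aligned Objectives and Gradient Weights

Efroni et al. (2025) prove linear convergence in terms of $\mu_\star$. Kretzu et al. (2025) prove sublinear rates without strong convexity for `PAMOO` and `MG-AMOO`. Both methods take the optimal values as input, as in Theorem 2. `MG-AMOO` and equal weighting fall under Corollary 3(a) with $b=1$. `PAMOO` uses the whole Jacobian, through the half-spaces given by convexity, whereas `TAMOO` uses equations. For conflicting objectives, gradient aggregation targets Pareto stationarity (Hu et al., 2026).

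### A.2 Orders of Convergence and Known Optimal Values

Under a general-position condition, the $n$-dimensional secant method has order at least $\tau_{1,n+1}$ (Ortega and Rheinboldt, 1970; Jankowska, 1979). Tensor methods with $p\ge2$ have local order $p$ (Doikov and Nesterov, 2022), and Welzel and Hauser (2024) study secant updates for higher derivatives. Limits on the order were studied by Brent et al. (1973) and Woźniakowski (1975). Arjevani et al. (2019) prove a $\ln\ln(1/\epsilon)$ lower bound for second-order methods. These works treat one objective or one square system. Our lower bound is a resisting oracle in the sense of Nemirovski and Yudin (1983).

For one quadratic, Goujaud et al. (2022) use (1) to project $x_\star$ onto the span of past gradients. This is the closest precursor of triangulation. The factor 2 in (1) also underlies the doubled Newton step at singular roots (see Griewank, 1985). Formula (2) is a secant version of the classical first polar of a hypersurface, which passes through its singular points (Dolgachev, 2012).

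### A.3 Spaces of Matrices

Proposition 4(a) uses the maximal-rank argument of Flanders (1962), as in the comparison of commutative and noncommutative rank by Fortin and Reutenauer (2004). Part (d) adapts the exterior-product spaces studied by Derksen and Makam (2018).

## Appendix B Proofs of Theoretical Results

### B.1 Assumptions & Consequences

**Lemma 5.** *There is $K=K(p)\ge1$ such that the following holds under Assumption 1. Let $0<h\le h'\le1$, $\|x-x_\star\|\le2h$, $\|y-x_\star\|\le2h'$ and $\|z-x_\star\|\le h$. Then*
$$|\rho^i_{x,y}(x_\star)|\le K\Lambda h'^2h^p,\qquad\|\nabla\rho^i_{x,y}(z)-H_i(y-x_\star)\|\le K\Lambda\big(h'^2+\|z-x_\star\|\big).$$

*Proof.* Drop the indices. Constants in $O(\cdot)$ depend only on $p$. Let $Q$ be the Taylor polynomial of $f$ of order $p+1$ at $x$, and let
$$E=D^pf(y)-D^pf(x)-D^{p+1}f(x)[y-x].$$
Since $Q(z)-P_x(z)=D^{p+1}f(x)[z-x]^{p+1}/(p+1)!$, we have
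$$\langle\nabla(Q-P_x)(z),y-z\rangle+(p+1)(Q-P_x)(z)=\tfrac1{p!}D^{p+1}f(x)[y-x][z-x]^p.$$
Substituting in (2) gives
$$\rho(z)=\langle\nabla Q(z),y-z\rangle+(p+1)(Q(z)-f^\star)+\tfrac1{p!}E[z-x]^p.$$
By Taylor's theorem, $\|E\|=O(\Lambda h'^2)$ and $\|D^j(Q-f)(z)\|=O(\Lambda h^{p+2-j})$ for $j\le2$.

Because $\nabla f(x_\star)=0$ and $f(x_\star)=f^\star$, the three terms of $\rho(x_\star)$ are $O(\Lambda h^{p+1}h')$, $O(\Lambda h^{p+2})$ and $O(\Lambda h'^2h^p)$. This proves the first bound.

Next,
$$\nabla\rho(z)=\nabla^2Q(z)(y-z)+p\nabla Q(z)+\tfrac1{(p-1)!}E[z-x]^{p-1}.$$
Here $\nabla^2Q(z)=H+O(\Lambda h)$, $\|y-z\|\le3h'$, and $\|\nabla Q(z)\|=O(\Lambda\|z-x_\star\|+\Lambda h^2)$. The second bound follows. ∎

### B.2 Proof of Proposition 4

**(a)** Taking $V=\mathbb R^n$ gives $\bar k\ge\lceil n/m\rceil$. If the $H_iu_j$, $j\in[k]$, span $\mathbb R^n$, then the functionals $v\mapsto\langle H_iv,u_j\rangle$ separate the points of every subspace $V$. On $V$, at most $k\operatorname{rk}V$ of them are independent. Hence $\bar k\le k_\star$.

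If $k=\max_i\operatorname{rank}H_i$, then for generic directions the vectors $H_iu_1,\dots,H_iu_k$ span the range of $H_i$ for each $i$. These ranges sum to $\mathbb R^n$, so $k_\star\le k$.

For the logarithmic bound, choose directions greedily. Let $V\ne0$ be the orthogonal complement of the span obtained so far. Define $M_u:V\to\mathbb R^m$ by $M_uv=(\langle H_iv,u\rangle)_i$. Choose $u$ so that $c=\operatorname{rank}M_u$ is maximal. The new complement is $V'=\ker M_u$, of dimension $\dim V-c$.

We claim that $M_{u'}V'\subseteq\operatorname{im}M_u$ for all $u'$. Otherwise, take $v'\in V'$ with $M_{u'}v'\notin\operatorname{im}M_u$, and take $v_1,\dots,v_c$ whose images under $M_u$ are independent. For small $t\ne0$, the vectors $M_{u+tu'}v_l$ and $M_{u+tu'}(v'/t)=M_{u'}v'$ are independent. This contradicts maximality.

By the claim, $\sum_iw_iH_i$ vanishes on $V'$ whenever $w\perp\operatorname{im}M_u$. So either $V'=0$ or $\operatorname{rk}V'\le c$. In both cases $\dim V'\le\bar kc$, which gives
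$$\dim V'\le\frac{\bar k}{\bar k+1}\dim V.$$
After $\lfloor(\bar k+1)\ln n\rfloor+1$ steps the complement is zero.

**(b)** Let $k'$ be the stated maximum. Since $\operatorname{rk}\mathbb R^S=\operatorname{rank}A_S$, we have $k'\le\bar k\le k_\star$.

Edmonds (1965) proved that a finite family of vectors can be partitioned into $k$ linearly independent sets if and only if every subfamily $S$ satisfies $|S|\le k\operatorname{rank}S$. Partition the columns of $A$ into independent sets $S_1,\dots,S_{k'}$, and let $u_j$ be the indicator vector of $S_j$. The vectors $H_iu_j$, $i\in[m]$, are the rows of $A_{S_j}$ padded with zeros, so they span $\mathbb R^{S_j}$. Thus $k_\star\le k'$.

**(c)** The Vandermonde matrix $A_{il}=l^{i-1}$ has $\operatorname{rank}A_S=\min\{m,|S|\}$. By (b), it has $k_\star=\lceil n/m\rceil$. Fix spanning directions for this example. Some $n\times n$ minor of $(H_iu_j)$ is then a nonzero polynomial in $H$, even when restricted to diagonal tuples. It is therefore nonzero almost everywhere. The reverse inequality is in (a).

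**(d)** Let $l\ge2$, $Y=\mathbb R^{2l}$, $X=\bigwedge^lY$ and $\mathbb R^n=X\oplus Y$. Then $n=\binom{2l}l+2l\le4^l$. Consider the symmetric bilinear map
$$B\big((\omega,e),(\omega',e')\big)=\omega\wedge e'+\omega'\wedge e.$$
Let the $H_i$ be a basis, consisting of positive definite matrices, for the span of $I$ and the coordinate forms of $B$.

Take any $l-1$ directions $u_j=(\omega_j,y_j)$. Choose independent $y'_1,\dots,y'_{l-1}$ whose span contains every $y_j$. The space $y'_1\wedge\dots\wedge y'_{l-1}\wedge Y$ has dimension $l+1$, so it contains a nonzero $\omega$ orthogonal to every $\omega_j$. Since $\omega\wedge y_j=0$, the vector $(\omega,0)$ is orthogonal to every $H_iu_j$. Hence $k_\star\ge l\ge\frac12\log_2n$.

To bound $\bar k$, note that $\operatorname{rk}V\ge\dim\operatorname{span}B(V,\mathbb R^n)$. If $V$ contains some $(\omega,e)$ with $e\ne0$, this span contains $X\wedge e$, which has dimension $\frac12\binom{2l}l\ge n/4$.

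Otherwise $V\subseteq X$, and the span is $V\wedge Y$. Let $L_a\omega=\omega\wedge e_a$ for the standard basis vectors $e_a$, and let $\Pi$ be the orthogonal projection onto $V$. On basis elements one checks that $\sum_aL_a^\top L_a=lI$ and $\sum_aL_aL_a^\top=(l+1)I$. So $\sum_aL_a\Pi L_a^\top$ has range $V\wedge Y$, trace $l\dim V$, and norm at most $l+1$. Hence $\dim(V\wedge Y)\ge\frac12\dim V$. In both cases $\dim V\le4\operatorname{rk}V$. ∎

### B.3 Proof of Theorem 1

Take $K$ from Lemma 5. Since $\sigma\le\Lambda$, we have $K\theta\le1/16$. We prove by induction that
$$\|z_t-x_\star\|\le\theta h_t.\tag{3}$$
For $t\le r$ this holds because $z_t=z_1$ and $\theta h_t\ge\theta^5$.

Let $t\ge r$, and assume (3) up to time $t$. Then $\|x_s-x_\star-h_su_s\|\le\theta h_s$ for $s\le t$. The ball in step 3 contains $x_\star$, and all its points lie within $2\theta h_t$ of $x_\star$. Lemma 5 with $(h,h')=(h_t,h_s)$ gives, on this ball,
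$$\big\|\nabla\rho^i_{x_t,x_s}/h_s-H_iu_s\big\|\le\Lambda\theta+K\Lambda(h_s+2\theta)\le4K\Lambda\theta.$$
In particular, $\|\nabla\rho^i_{x_t,x_t}\|\le2\Lambda h_t$.

When the optimal values are unknown, step 2 uses only $s<t$. Then $a_t\ge a_s+1$, so $h_t\le\theta h_s$. In both variants, therefore,
$$\|\nabla G_{is}-H_iu_s\|\le6K\Lambda\theta\le\sigma/2,\qquad|G_{is}(x_\star)|\le2K\Lambda\,h_{t-r+1}h_t^p.$$

Write $|G|$ for the root mean square of the $mk$ entries $G_{is}$. The $k$ consecutive indices $s$ cover every direction once. Integrating along the segment from $x_\star$ to a point $z$ of the ball, and using the definition of $\sigma$, gives
$$|G(z)-G(x_\star)|\ge\tfrac\sigma2\|z-x_\star\|.$$
For $p=1$ the map $G$ is affine, so this holds for all $z\in\mathbb R^n$.

Since $|G(z_{t+1})|\le|G(x_\star)|$, we obtain
$$\|z_{t+1}-x_\star\|\le\frac{8K\Lambda}\sigma h_{t-r+1}h_t^p\le\theta^{-1}\theta^{2p+2+a_{t+1}}\le\theta h_{t+1}.$$
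This proves (3).

Finally, $\tau^{t-r}$ satisfies the same recurrence as $a_t$ and is at most $a_t$ for $t\le r$. Hence $a_t\ge\tau^{t-r}$ for all $t$, and the theorem follows from (3). ∎

### B.4 Proof of Theorem 2

**Upper bound.** Fix $k_\star$ unit directions for which the tuple $H$ has $\sigma=\sigma_0>0$. For $\gamma\le\min\{1,\sigma_0/2\}$, every member of $\mathcal F_\gamma(H)$ has $\sigma\ge\sigma_0/2$ and satisfies Assumption 1 with $\Lambda=1+\max_i\|H_i\|$. Take $\theta=\sigma_0/(32K\Lambda)$, $\gamma\le\theta^5$ and $z_1=0$, and apply Theorem 1.

For the lower bound, we build instances $f_i=q_i\circ\Psi$ with a single diffeomorphism $\Psi$, so alignment is automatic. Fewer than $k_\star$ queries lie near the solution at any time. Some direction is then orthogonal to all of their gradients, and a shear in that direction moves the solution without changing any answer.

Write $k=k_\star$ and $\tau=\tau_{p,k}$. A fixed linear change of variables alters $\gamma$ and distances only by constant factors, so assume $H_1=I$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge3/4$. Constants $C$ depend only on $p$, $H$ and $\chi$. We take $\zeta\in(0,1/4]$ sufficiently small in terms of these constants and $\gamma$.

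**Step 1: Scales.** Set $\delta_t=\zeta2^{-(t+k-1)}$ for $1-k\le t\le0$. For $t\ge0$, set
$$\zeta_t=\zeta2^{-t},\qquad R_t=\delta_{t-k+1},\qquad\delta_{t+1}=\zeta_t\,\delta_t^p\,R_t.$$
Then $\delta_t\le R_t\le\zeta$, $R_{t+1}\le R_t/2$ and $\delta_{t+1}\le\delta_t/4$ for $t\ge0$.

Let $M_t=\max_{s\le t}\tau^{-s}\ln(1/\delta_s)$. The equation defining $\tau$ gives
$$M_{t+1}\le M_t+\tau^{-t-1}\ln(1/\zeta_t).$$
These increments are summable. So there is $M<\infty$ with
$$\delta_t\ge\exp(-M\tau^t)\quad\text{for all }t.\tag{4}$$

**Step 2: Invariants.** For a polynomial $\lambda$ on $\mathbb R^n$, write
$$[\lambda]=\max_{1\le j\le p+2}\ \sup_{\|y\|\le1}\|D^j\lambda(y)\|.$$
After the queries $x_1,\dots,x_t$, the adversary holds a smooth diffeomorphism $\Psi_t$, a polynomial $\lambda_t$, and points $y_1,\dots,y_t$ that never change later. They satisfy:

- **(I1)** $\Psi_t(x_s)=y_s$ for $s\le t$, and all answers so far are those of $(q_i\circ\Psi_t)_i$.
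- **(I2)** $\lambda_t(0)=1$ and $[\lambda_t]\le1/\delta_t$.
- **(I3)** $\lambda_t(y_s)=0$ for every $s$ in $W_t:=\{s\le t:\|y_s\|<R_t\}$.

Initially $\Psi_0=\mathrm{id}$ and $\lambda_0=1$. For $t\ge1$, the invariants imply
$$\|y_t\|\ge\delta_t.\tag{5}$$
Indeed, either $\|y_t\|\ge R_t\ge\delta_t$, or $1=|\lambda_t(y_t)-\lambda_t(0)|\le\|y_t\|/\delta_t$.

By (5) at earlier times, $\|y_s\|\ge R_t$ for $s\le t-k+1$. Hence $|W_t|\le k-1$. By Definition 1, there is a unit vector $v$ with
$$\langle v,H_iy_s\rangle=0\qquad\text{for all }i\in[m],\ s\in W_t.\tag{6}$$
Since $H_1=I$, also $\langle v,y_s\rangle=0$ for $s\in W_t$.

**Step 3: A shear that preserves the answers.** For $\xi\in\{-1,0,1\}$, to be chosen in Step 4, put
$$\psi(y)=\xi\,2^p\delta_{t+1}\,\lambda_t(y)^p\,\chi(y/R_t),\qquad\Phi_t(y)=y+\psi(y)v,\qquad\Psi_{t+1}=\Phi_t\circ\Psi_t.$$
Let $\mathcal B_t$ be the open ball of radius $R_t$ about $0$. On $\mathcal B_t$, (I2) gives $\|D^j\lambda_t\|\le2(R_t/\delta_t)R_t^{-j}$ for $0\le j\le p+2$. By Leibniz's rule,
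$$\|D^j(\Phi_t-\mathrm{id})\|\le C\delta_{t+1}(R_t/\delta_t)^pR_t^{-j}=C\zeta_tR_t^{p+1-j},\qquad0\le j\le p+2.\tag{7}$$
For small $\zeta$ we have $\|D\Phi_t-I\|\le1/2$, so $\Phi_t$ is a diffeomorphism. It is the identity outside $\mathcal B_t$, and hence maps $\mathcal B_t$ onto itself.

If $s\le t$ is not in $W_t$, then $\Phi_t$ is the identity near $y_s$. If $s\in W_t$, then $\psi(y)=O(\|y-y_s\|^p)$ by (I3). In that case (6) gives
$$q_i(\Phi_t(y))-q_i(y)=\psi(y)\langle v,H_i(y-y_s)\rangle+\psi(y)^2q_i(v)=O(\|y-y_s\|^{p+1}).\tag{8}$$
So every $y_s$ is fixed, and all derivatives of order at most $p$ at earlier queries are preserved, whatever $\xi$ is.

**Step 4: Answering the next query.** Given $x_{t+1}$, let $\hat y=\Psi_t(x_{t+1})$ and $\eta=\lambda_t(\hat y)$. The adversary chooses $\xi$ and $\lambda_{t+1}$ by the first applicable case below. It then sets $y_{t+1}=\Phi_t(\hat y)$ and answers according to $\Psi_{t+1}$, which maintains (I1).

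*Case 1: $\|\hat y\|\ge R_t/2$ or $\eta=0$.* Take $\xi=0$ and $\lambda_{t+1}=\lambda_t$. The invariants hold because $R_{t+1}\le R_t/2$.

*Case 2: $p\ge2$ and $|\eta|<1/2$.* Take $\xi=0$ and
$$\lambda_{t+1}=\lambda_t(\lambda_t-\eta)/(1-\eta).$$
This polynomial equals $1$ at $0$, keeps the zeros of $\lambda_t$, and vanishes at $y_{t+1}=\hat y$. On the unit ball $|\lambda_t|\le2/\delta_t$, so $[\lambda_{t+1}]\le C/\delta_t^2$. This is at most $1/\delta_{t+1}$, because $\delta_{t+1}\le\zeta\delta_t^2$.

*Case 3: otherwise.* Now $\chi(\hat y/R_t)=1$, $\eta\ne0$ and $|\eta|^{p-1}\ge2^{1-p}$. Hence $y_{t+1}=\hat y+\alpha v$ with $\alpha=\xi2^p\delta_{t+1}\eta^p$. Choose $\xi=\pm1$ so that $\alpha\langle v,\hat y\rangle\ge0$. Then
$$|\langle v,y_{t+1}\rangle|\ge|\alpha|\ge2\delta_{t+1}|\eta|>0.$$
Set
$$\lambda_{t+1}(y)=\lambda_t(y)-c\langle v,y\rangle,\qquad c=\frac{\lambda_t(y_{t+1})}{\langle v,y_{t+1}\rangle}.$$
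This polynomial equals $1$ at $0$. It vanishes at $y_{t+1}$ and at every $y_s$ with $s\in W_t$.

Both $\hat y$ and $y_{t+1}$ lie in $\mathcal B_t$, so $|\lambda_t(y_{t+1})|\le|\eta|+|\alpha|/\delta_t$. Therefore
$$[\lambda_{t+1}]\le\frac1{\delta_t}+|c|\le\frac2{\delta_t}+\frac1{2\delta_{t+1}}\le\frac1{\delta_{t+1}}.$$
Since $W_{t+1}\subseteq W_t\cup\{t+1\}$, all invariants hold at time $t+1$ in every case.

**Step 5: The instance belongs to the class.** Suppose the algorithm makes $T$ queries, and treat its output as one more query $x_{T+1}$. Put
$$\Psi=\Phi_T\circ\dots\circ\Phi_0,\qquad f_i=q_i\circ\Psi,\qquad x_\star=\Psi^{-1}(0).$$
All $f_i$ attain their minimum $0$ at $x_\star$. Their Hessians there are $J^\top H_iJ$ with $J=D\Psi(x_\star)$. Every $\Phi_t$ preserves $\mathcal B_0$, so $\|x_\star\|\le\zeta\le\gamma$.

It remains to bound the derivatives. Fix $i$, and let $\varphi_{T+1}=q_i$ and $\varphi_t=\varphi_{t+1}\circ\Phi_t$, so that $\varphi_0=f_i$. Put
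$$d_t=\max_{2\le j\le p+2}\ \sup_y\|D^j(\varphi_t-q_i)(y)\|.$$
We claim that $d_{t+1}\le1$ implies $d_t\le d_{t+1}+C\zeta_t$.

Outside $\mathcal B_t$ the two functions have the same derivatives. The later shears preserve $\mathcal B_t$, so the minimizer of $\varphi_{t+1}$ lies in $\mathcal B_t$. Thus $\|\nabla\varphi_{t+1}\|\le CR_t$ on this ball. There the chain rule expresses $D^j\varphi_t$ as a bounded number of terms of three kinds:

- The term $(D^j\varphi_{t+1}\circ\Phi_t)[D\Phi_t,\dots,D\Phi_t]$ is within $d_{t+1}+C\zeta_t$ of the constant tensor $D^jq_i$, by (7).
- A term containing $D^l\Phi_t$ with $2\le l\le p+1$ has norm at most $C\zeta_t$, by (7).
- For $j=p+2$, the remaining term $\langle\nabla\varphi_{t+1}\circ\Phi_t,D^{p+2}\Phi_t\rangle$ has norm at most $CR_t\cdot\zeta_t/R_t=C\zeta_t$.

This proves the claim. Since $d_{T+1}=0$, backward induction gives $d_0\le2C\zeta\le\min\{1,\gamma\}$. Hence $F\in\mathcal F_\gamma(H)$.

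**Step 6: The error.** By (I1), the algorithm run on $F$ outputs $x_{T+1}$. By (7), $\Psi$ is Lipschitz with constant $\prod_t(1+C\zeta_t)\le2$. Now (5) and (4) give
$$\|x_{T+1}-x_\star\|\ge\tfrac12\|y_{T+1}\|\ge\tfrac12\exp(-M\tau^{T+1}).$$
The constant $M$ depends neither on $T$ nor on the algorithm. So accuracy $\epsilon$ requires $T\ge\ln\ln(1/\epsilon)/\ln\tau-O(1)$. ∎

### B.5 Proof of Corollary 3

**(a)** Repeat the construction with $p=1$ and $k=\lceil n/(b+1)\rceil$. In place of (6), choose $v$ orthogonal to $y_s$ and to $(\sum_iw_iH_i)y_s$, for each $s\in W_t$ and each of the $b$ weights $w$ used at query $s$. These are at most $(b+1)(k-1)<n$ conditions, so such a $v$ exists.

All values $F(x_s)$ are preserved because $\Phi_t(y_s)=y_s$. The observed weighted gradients are preserved by (8), applied to $\sum_iw_iq_i$. The rest of the proof is unchanged.

**(b)** The single matrix $\sum_iH_i$ has specification number $n$. For $\varphi\in\mathcal F_\gamma(\sum_iH_i)$, put $f_i=q_i$ for $i\ge2$ and $f_1=\varphi-\sum_{i\ge2}q_i$. This tuple satisfies the stated conditions and has sum $\varphi$. Each query to it can be simulated by one query to $\varphi$. Theorem 2 with one objective gives the bound. ∎
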